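# Optimal approximation ratios for label powerset learning with black-box base learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the label powerset method of Gasse, Aussem and Elghazel can be improved when its base classifiers are imperfect. The method splits the labels into $L$ conditionally independent blocks and fits one classifier per block. Its subset 0/1 loss can be $L$ times that of the best combination of base classifiers. We study all learners that reach the base classifiers only through an oracle that fits at most $r$ blocks at a time. Their numbers of examples and oracle calls must be polynomial in the number of features and in the logarithm of the number of base classifiers. Other computation is free, and an arbitrarily small additive error is allowed. For $r=1$, the best approximation ratio is exactly $2-2^{1-L}$. As $r$ grows, the best ratio that holds for every $L$ is $1+(1+o(1))/r^2$. The upper bounds hold for all distributions. The lower bounds need no complexity assumption, and hold for positive distributions that are faithful to a Bayesian network known to the learner.

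## 1. Introduction

A label powerset is a set of labels that is independent of the remaining labels given the features. Gasse et al. (2014) showed how to read the minimal label powersets, and their Markov boundaries, from a faithful Bayesian network. They derived a multi-label method from this: learn the network, train a multi-class classifier separately on each minimal label powerset, and concatenate the predictions. If every classifier returns the conditional mode of its block, the result is Bayes-optimal for the subset 0/1 loss.

Later work identified the blocks under weaker assumptions (Gasse et al., 2015), and then under none (Gasse & Aussem, 2016). In this study we take the blocks as given and examine the training step. A base learner usually searches a restricted class, which may not contain the conditional mode. The subset 0/1 loss charges an example once, however many blocks are wrong. Imperfect classifiers should therefore make their errors on the same examples, and separate training does nothing to arrange this.

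Fitting all blocks together would solve the problem, but that is the task the decomposition was meant to avoid. We ask what can be achieved with an exact base learner for any $r$ blocks, used as a black box. The learner may reweight and relabel the data, call the base learner adaptively, and combine its answers in any way. With polynomially many examples and calls, and no limit on other computation, the worst-case ratios are as follows.

| Training strategy | Ratio to the loss of the best combination |
|---|---|
| Separate training | $L$ |
| Best learner, one block per call | $2-2^{1-L}$ |
| Best learner, $r$ blocks per call, $L$ unbounded | $1+(1+o(1))/r^2$ |

The last two rows are matching upper and lower bounds (Theorems 5 and 6). Both come from a formula for the optimal ratio that holds for every $r$ and every label space (Corollary 4).

Section 2 sets up the model. Section 3 presents the algorithm and Section 4 the hard instances. Section 5 evaluates the ratio. Sections 6 and 7 discuss the scope of the results and open questions. The main proofs are collected in the Appendix.

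## 2. Preliminaries

We write $[L]=\{1,\dots,L\}$, $t_+=\max(t,0)$, and $\|\cdot\|$ for the Euclidean norm. The features are $\mathbf X\in\{0,1\}^d$, and the labels are binary.

### 2.1. Label powersets

The labels are partitioned into nonempty blocks $\mathbf Y_1,\dots,\mathbf Y_L$. Let $\mathcal Y_j$ be the set of label combinations of block $j$. For $J\subseteq[L]$, put $\mathcal Y_J=\prod_{j\in J}\mathcal Y_j$. We call the elements of $\mathcal Y=\mathcal Y_{[L]}$ *strings*, and write $y_J$ for the restriction of a string $y$ to $J$.

Our lower bounds use one directed acyclic graph (DAG), denoted $\mathcal G_d$. Every feature is a parent of every label, the labels of each block form a complete DAG, and there are no other edges. For a distribution faithful to $\mathcal G_d$, the minimal label powersets are exactly the blocks, each with Markov boundary $\mathbf X$ (Gasse et al., 2014, Theorems 6 and 7). For any DAG on binary variables, the conditional probability tables that give an unfaithful distribution have Lebesgue measure zero (Meek, 1995).

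### 2.2. Base learners

An *instance* consists of a distribution $p$ on $\{0,1\}^d\times\mathcal Y$ and, for each block, a nonempty class $H_j$ of at most $N$ maps from $\{0,1\}^d$ to $\mathcal Y_j$. We assume $N\ge2$. Put $H_J=\prod_{j\in J}H_j$ and
$$\mathrm{acc}^*=\max_{h\in H_{[L]}}\Pr[h(\mathbf X)=\mathbf Y],\qquad \mathrm{loss}^*=1-\mathrm{acc}^*.$$

**Definition 1.** Let $1\le r\le L$. A *learner of width $r$* knows $\mathcal Y$, $d$ and $N$. It receives $m$ independent examples and the features of a test example, and it predicts the test labels. It may make at most $Q$ oracle calls, before or after seeing the test features.

A call names a set $J$ with $1\le|J|\le r$ and a finite list of triples $(x,v,w)$, where $x\in\{0,1\}^d$, $v\in\mathcal Y_J$ and $w\ge0$. The oracle returns a map $h\in H_J$ that maximizes the total weight of the triples with $h(x)=v$. Its tie-breaking rule is part of the instance.

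The learner may evaluate the returned maps anywhere, but has no other access to the classes. It may randomize and compute without limit. It is *polynomial* if $m$ and $Q$ are bounded by a polynomial in $d$ and $\log N$.

The *accuracy* of a learner is the probability that it predicts all the test labels correctly, taken over the sample, the test example and its coins. Its *loss* is one minus its accuracy.

**Definition 2.** The optimal ratio $\rho_r(\mathcal Y)$ is the infimum of the numbers $\rho\ge1$ such that, for every $\varepsilon>0$, some polynomial learner of width $r$ has loss at most $\rho\cdot\mathrm{loss}^*+\varepsilon$ on every instance.

### 2.3. Training strategies

With an exact base learner and unlimited data, separate training selects a most accurate member of each $H_j$. Its ratio follows from the union bound that relates the Hamming and subset losses (Dembczyński et al., 2012).

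**Proposition 1.** *Separate training has loss at most $L\cdot\mathrm{loss}^*$. The factor $L$ cannot be lowered, even when the blocks are conditionally independent.*

*Proof.* The best classifier of each block has error at most $\mathrm{loss}^*$, which gives the bound.

For tightness, let all labels be zero and let $\mathbf X$ take values $x_0,\dots,x_L$. These are nearly equiprobable, with $x_0$ slightly the most probable. Let $H_j$ contain one map that errs only at $x_0$ and one that errs only at $x_j$. Separate training selects the second map in every block and has loss close to $L/(L+1)$. Selecting the first gives loss close to $1/(L+1)$. ∎

The closest earlier result comes from robust learning. Feige et al. (2015) use an empirical risk minimization oracle to find a mixture of classifiers that minimizes the expected worst error over finitely many corruptions of the input. The majority vote of this mixture has at most twice the optimal robust loss, up to an additive error (Ahmadi et al., 2024). With blocks in place of corruptions, their argument gives $\rho_1\le2$.

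Fitting several overlapping sets of labels is the idea of RAkEL (Tsoumakas & Vlahavas, 2007). Work on direct sums of hypothesis classes studies the sample complexity of products (Hanneke et al., 2024; More et al., 2026). Hazan & Koren (2016) prove lower bounds for optimization oracles in online learning. We know of no earlier nontrivial lower bound on $\rho_r$, and no bound below 2 that holds for all $L$.

### 2.4. Matching families

For a distribution $\mu$ on $\mathcal Y$, let $\phi(\mu)$ list the marginal probabilities $\mu(y_J=v)$ for all $|J|\le r$ and $v\in\mathcal Y_J$. We include $J=\emptyset$, so this vector has
$$D=\sum_{|J|\le r}|\mathcal Y_J|$$
coordinates.

**Definition 3.** An *$r$-matching family* consists of distinct strings $y^1,\dots,y^K$ and distributions $\mu_1,\dots,\mu_K$ on $\mathcal Y$ with $\phi(\mu_1)=\dots=\phi(\mu_K)$. Its *size* is $K$ and its *value* is
$$\alpha=\frac1K\sum_{i=1}^K\mu_i(y^i).$$

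Think of $\mu_i$ as the law of a classifier's output when the true string is $y^i$, with $i$ uniform. This classifier has accuracy $\alpha$, although any $r$ blocks of its output are independent of the truth.

## 3. The coupled label powerset algorithm

The coupled label powerset algorithm (CLP) aims at accuracy $\ell(\mathrm{acc}^*)$, where
$$\ell(t)=a(t-\theta),\qquad a>0,\quad 0\le\theta<1.$$
A ratio $\rho$ corresponds to $\ell(t)=1-\rho(1-t)$. Given $0<\varepsilon<1$, set
$$K_0=\lceil2/\varepsilon\rceil,\qquad \lambda=D\left(\frac{2^{r+2}(1+a)K_0}{\varepsilon}\right)^2,\qquad T=\left\lceil\frac{4a\lambda D}{\varepsilon}\right\rceil .$$

### 3.1. Scoring the marginals

Choose a map $h^J\in H_J$ for each $|J|\le r$, with no consistency required between different sets $J$. These choices define a function
$$x\mapsto(\mathbf 1[h^J(x)=v])_{J,v}\in\mathbb R^D,$$
which we call an *atom*. Let $\mathcal F$ be the convex hull of the atoms. For $u\in\mathbb R^D$ and $y\in\mathcal Y$, define
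$$A(u,y)=\max_\mu\left\{\mu(y)-\lambda\|\phi(\mu)-u\|^2\right\},\tag{1}$$
where $\mu$ ranges over the distributions on $\mathcal Y$. This score is large when some distribution with marginals close to $u$ puts much mass on $y$.

### 3.2. Training and prediction

CLP maximizes the average score over $\mathcal F$ by the method of Frank & Wolfe (1956). It then converts the scores into prediction probabilities.

**Algorithm 1: CLP.** The input is a sample $(x^{(s)},y^{(s)})_{s\le m}$.

1. Obtain any atom $f$, using one call per nonempty $J$.
2. For $t=0,\dots,T-1$:
   - For each $s$, take a maximizer $\mu$ in $A(f(x^{(s)}),y^{(s)})$ and set $g_s=2\lambda(\phi(\mu)-f(x^{(s)}))$.
   - For each nonempty $J$ with $|J|\le r$, call the oracle on the triples $(x^{(s)},v,\,2\lambda+g_s(J,v))$, for all $s\le m$ and $v\in\mathcal Y_J$.
   - Let $f'$ be the atom formed by the answers. Replace $f$ by $f+\frac2{t+2}(f'-f)$.
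3. At a test point $x$, predict each $y$ with probability $\big(\ell(A(f(x),y))-\varepsilon\big)_+$. Give any remaining probability to a fixed string.

The main point of the analysis is that the probabilities in step 3 sum to at most one.

**Theorem 2.** *Suppose that $\ell(\alpha)\le1/K$ for every $r$-matching family of size $K$ and value $\alpha$. Then CLP is well defined. With $m\ge rDT\ln N/(2\varepsilon^2)$ examples and at most $D(T+1)$ calls, its accuracy is at least $\ell(\mathrm{acc}^*)-3\varepsilon$ on every instance.*

The number of calls does not depend on $d$ or $N$. For fixed $r$ and bounded blocks, it is polynomial in $L$, $a$ and $1/\varepsilon$.

## 4. Lower bound on synthetic data

Every matching family yields hard instances. We draw the labels at random from its strings, plant one classifier that follows the laws $\mu_i$, and hide it among classifiers that are independent of the labels.

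**Theorem 3.** *Fix an $r$-matching family of size $K$ and value $\alpha$, and fix $\varepsilon>0$. For all sufficiently large $d$, every $N\ge2$ and every learner of width $r$, there is an instance with $\mathrm{acc}^*\ge\alpha-\varepsilon$ on which the learner has accuracy at most*
$$\frac1K+\frac m{2^d}+\frac{rDQ}{N}+\varepsilon .$$
*The distribution of this instance is strictly positive and faithful to $\mathcal G_d$.*

With $N=2^d$, the two middle terms tend to zero even for learners that use $2^{o(d)}$ examples and calls. Theorems 2 and 3 therefore match.

**Corollary 4.** *For every $\mathcal Y$ and every $r\le L$,*
$$\rho_r(\mathcal Y)=\max\frac{1-1/K}{1-\alpha},$$
*where the maximum is over the $r$-matching families of size $K\ge2$. The ratio is unchanged if the distribution is promised to be positive and faithful to $\mathcal G_d$.*

## 5. Application to label powerset ensembles

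It remains to solve the extremal problem in Corollary 4.

### 5.1. Related work

Distributions with equal low-order marginals are dual to low-degree polynomials. This duality underlies approximate inclusion–exclusion (Linial & Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016), where Chebyshev polynomials produce square-root thresholds.

Our dual problem is to identify one of $K$ known strings with nonnegative polynomials of low degree. We borrow two tools from quantum query algorithms. One is the combination of halving (Littlestone, 1988) with quantum search, as used for oracle identification by Kothari (2014). The other is the polynomial behind fixed-point search (Yoder et al., 2014). To obtain the sharp constant, we arrange that one search uses almost all of the available degree. CLP itself involves no quantum computation.

### 5.2. One block per call

**Theorem 5.** *Let $r=1$.*

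1. *If $\ell(1/c)\le c^{-L}$ for every positive integer $c\le\max_j|\mathcal Y_j|$, then $\ell$ satisfies the hypothesis of Theorem 2.*
2. *For every positive integer $c\le\min_j|\mathcal Y_j|$, there is a matching family of size $c^L$ and value $1/c$.*

*In particular, $\rho_1(\mathcal Y)=2-2^{1-L}$, whatever the block sizes.*

Suppose each block has at least $c$ label combinations and the best combination of classifiers has accuracy about $1/c$. Then the best accuracy that a polynomial learner can guarantee is about $c^{-L}$. To attain it, take for $\ell$ the tangent to $t^L$ at $1/c$.

### 5.3. Several blocks per call

**Theorem 6.**

1. *For every $\mathcal Y$ and every $r\le L$, there is an $r$-matching family of size $L$ and value at least $1/(r+1)^2$.*
2. *There is a sequence $\theta_r=(1+o(1))/r^2$, independent of $\mathcal Y$, such that every $r$-matching family satisfies $K\alpha\le1+(K-1)\theta_r$.*

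*Consequently,*
$$\Big(1-\frac1L\Big)\Big(1+\frac1{r(r+2)}\Big)\le\rho_r(\mathcal Y)\le1+\frac{1+o(1)}{r^2},$$
*and $\sup_{\mathcal Y}\rho_r(\mathcal Y)=1+(1+o(1))/r^2$ as $r\to\infty$.*

For $r=2$, the family in part 1 is easy to describe. The string $y^i$ is the $i$th unit vector. To sample from $\mu_i$, draw $(b,t)$ from $(1,0)$, $(0,\frac14)$ and $(1,\frac34)$ with probabilities $\frac19$, $\frac69$ and $\frac29$. Set label $i$ to $b$, and make the other labels independent Bernoulli$(t)$ variables. Since $\mathbb Eb=\mathbb Et$ and $\mathbb E[bt]=\mathbb E[t^2]$, the pairwise marginals do not depend on $i$. Yet the sample equals $y^i$ with probability at least $1/9$, for every $L$.

## 6. Discussion & practical implications

Conditional independence justifies separate training when each base class contains the Bayes classifier of its block. Without that condition, it does not improve the worst-case ratio, even when the network is known and faithful. Coordinating the blocks does improve it, from $L$ to less than 2, without ever fitting two blocks in one call.

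Theorem 6 also gives a threshold. A learner of width $r$ can always come within $(1+o(1))/r^2$ of the best accuracy. On the other hand, when the best accuracy is about $1/(r+1)^2$, every polynomial learner of that width can be held to about $1/L$. To guarantee a fixed positive accuracy for all $L$ when the best accuracy is a small number $\alpha$, the width must therefore be about $\alpha^{-1/2}$, and this width suffices.

Two restrictions should be kept in mind. First, the hard instances use random classes and large Markov boundaries. They limit black-box methods, and do not predict the behavior of a specific base learner such as a random forest. Second, we count examples and calls, not running time. A direct implementation of CLP handles vectors indexed by $\mathcal Y$, whose size is exponential in the number of labels. The remark after the proof of Theorem 5 avoids this for $r=1$.

## 7. Conclusion & avenues for future research

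We characterized the best approximation ratio of polynomial black-box learners by an extremal problem on marginals. We solved that problem exactly for one block per call, and with the sharp leading constant for large $r$ and unbounded $L$.

Two questions remain. One is the exact value of $\sup_{\mathcal Y}\rho_r(\mathcal Y)$ for fixed $r\ge2$. The family of Theorem 6 is not extremal for $r=2$. On three labels, assigning to each string the uniform law on its parity class gives $K=8$ and $\alpha=1/4$, hence a ratio of $7/6>9/8$. The other question is whether a semidefinite relaxation of (1) attains the same asymptotic ratio in time polynomial in $L$.

## Appendix

A function on $\mathcal Y$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ blocks. The degree of a product is at most the sum of the degrees. If $P$ has degree at most $r$, then $\mathbb E_\mu P$ depends only on $\phi(\mu)$.

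**Lemma 7.** *If $P$ has degree at most $r$ and $|P|\le B$, then for all distributions $\mu$ and $\nu$,*
$$|\mathbb E_\mu P-\mathbb E_\nu P|\le2^rB\sqrt D\,\|\phi(\mu)-\phi(\nu)\|.$$

*Proof.* Fix a string $s$ and put
$$P^J(y_J)=\sum_{I\subseteq J}(-1)^{|J\setminus I|}P(y_I,s_{[L]\setminus I}).$$
Möbius inversion gives $P=\sum_JP^J$. If $|J|>r$, each summand of $P$ ignores some block of $J$, so $P^J=0$. Otherwise $|P^J|\le2^rB$. Hence $\mathbb E_\mu P$ is the inner product of $\phi(\mu)$ with a vector of norm at most $2^rB\sqrt D$. ∎

**Lemma 8.** *Under the hypothesis of Theorem 2, every $u\in\mathbb R^D$ satisfies*
$$\sum_y\big(\ell(A(u,y))-\varepsilon\big)_+\le1.$$

*Proof.* Call $y$ *active* if $\ell(A(u,y))>\varepsilon$. Take distinct active strings $y^1,\dots,y^K$ with $1\le K\le K_0$. Let $S$ be the maximum of $\sum_i\mu_i(y^i)$ over the matching families on these strings. Then $S\le K$, and $K\ell(S/K)\le1$ by hypothesis.

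The number $S$ is the value of a linear program. Its variables are nonnegative measures $\mu_i$ and a free vector $w$, and its constraints are $\phi(\mu_i)=w$ and $w_\emptyset=1$. By duality, there are functions $P_i$ of degree at most $r$ such that
$$P_i(y)\ge\mathbf 1[y=y^i]\quad\text{and}\quad\sum_iP_i(y)=S\qquad\text{for all }y.$$
In particular, $0\le P_i\le K_0$.

Let $\nu_i$ be a maximizer in $A(u,y^i)$. An active string has positive score, so $\|\phi(\nu_i)-u\|\le\lambda^{-1/2}$. Comparing each $\nu_i$ with $\nu_1$ through Lemma 7 gives
$$\sum_iA(u,y^i)\le\sum_i\mathbb E_{\nu_i}P_i\le S+K\,2^{r+1}K_0\sqrt{D/\lambda}\le S+\frac{K\varepsilon}{2a}.$$
Since $\ell$ is affine with slope $a$,
$$0<\sum_i\big(\ell(A(u,y^i))-\varepsilon\big)\le1-\frac{K\varepsilon}2 .$$
This excludes $K=K_0$, so there are fewer than $K_0$ active strings. If there are any, apply the last inequality to all of them. ∎

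**Proof of Theorem 2.** Step 3 is valid by Lemma 8. The weights in step 2 are nonnegative because the entries of $g_s$ lie in $[-2\lambda,2\lambda]$.

*Optimization.* The expression maximized in (1) is jointly concave in $(\mu,u)$, so $A(\cdot,y)$ is concave. Let $\mu$ be a maximizer at $u$, and let $g=2\lambda(\phi(\mu)-u)$. Using the same $\mu$ at $u'$ gives
$$A(u',y)\ge A(u,y)+\langle g,u'-u\rangle-\lambda\|u'-u\|^2.\tag{2}$$
By (2) and concavity, $g$ is the gradient of $A(\cdot,y)$ at $u$.

Put $\Phi(f)=\frac1m\sum_sA(f(x^{(s)}),y^{(s)})$. The offset $2\lambda$ adds the same total weight to every classifier. Hence the atom $f'$ maximizes the linearization of $\Phi$ over $\mathcal F$.

Let $\delta_t$ be the gap $\max_{\mathcal F}\Phi-\Phi(f)$ after $t$ updates, and let $\gamma_t=2/(t+2)$. Concavity, (2) and the bound $\|f'(x)-f(x)\|^2\le D$ yield
$$\delta_{t+1}\le(1-\gamma_t)\delta_t+\lambda D\gamma_t^2 .$$
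By induction, $\delta_t\le4\lambda D/(t+2)$ for $t\ge1$. Thus $\delta_T\le\varepsilon/a$.

*Accuracy on the sample.* Let $h^*$ attain $\mathrm{acc}^*$, and let $\hat\alpha$ be its accuracy on the sample. The restrictions of $h^*$ form an atom. Taking $\mu$ in (1) to be the point mass at $h^*(x^{(s)})$ shows that $\Phi\ge\hat\alpha$ at this atom.

CLP predicts $y$ at $x$ with probability at least $\ell(A(f(x),y))-\varepsilon$. Its accuracy on the sample is therefore at least
$$\ell(\Phi(f))-\varepsilon\ge\ell(\hat\alpha)-2\varepsilon.$$
The right side has expectation $\ell(\mathrm{acc}^*)-2\varepsilon$.

*Generalization.* Since $\gamma_0=1$, the final $f$ is a combination of $T$ atoms with fixed coefficients. The predictor thus belongs to a fixed set of at most $N^{rDT}$ randomized predictors. By Hoeffding's maximal inequality, the expected largest excess of sample accuracy over true accuracy in this set is at most $\sqrt{rDT\ln N/(2m)}\le\varepsilon$. ∎

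**Proof of Theorem 3.** *A random instance.* Let $\mathbf X$ be uniform. Independently for each $x$, draw $i(x)$ uniformly from $[K]$, give $x$ the labels $y^{i(x)}$, and draw $\xi^0(x)$ from $\mu_{i(x)}$.

Also draw *decoys* $\xi^1,\dots,\xi^N:\{0,1\}^d\to\mathcal Y$. All their values have law $\mu_1$ and are independent of each other and of everything else.

A list of maps into $\mathcal Y$ defines classes $H_j$ by taking their $j$th components. Put $\Gamma=(\xi^1,\dots,\xi^{N-1})$, and write $\Gamma+\xi$ for this list with $\xi$ appended. The instance uses $\Gamma+\xi^0$. The extra decoy $\xi^N$ serves only in the analysis. The oracle breaks ties by a total order on all maps $\{0,1\}^d\to\mathcal Y_J$, fixed in advance.

*The planted map rarely affects the run.* Condition on the labeling, the sample, the test point and the learner's coins. The run, meaning the sequence of calls and answers, is now a function of the list and does not depend on its order.

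Say that $\xi$ *disturbs $J$* if some call on the set $J$ in the run with $\Gamma$ would receive a different answer from $\Gamma+\xi$. The runs with $\Gamma$ and $\Gamma+\xi$ differ exactly when $\xi$ disturbs some $J$.

Whether $\xi$ disturbs $J$ depends on $\xi$ only through $\xi_J$. By the matching property, $\xi^0_J$ and $\xi^N_J$ have the same conditional law, and both are independent of $\Gamma$. So $\xi^0$ and $\xi^N$ disturb $J$ with the same probability.

We bound this probability by a leave-one-out count, as in the sampling lemma of Gärtner & Welzl (2001). In the run with all $N$ decoys, each answer is assembled from at most $r$ of them. Mark at most $rQ$ indices that supply all the answers. Deleting an unmarked index leaves every answer available, and so leaves the run unchanged. By exchangeability, deleting index $N$ changes the run with probability at most $rQ/N$.

Thus $\xi^N$, and hence $\xi^0$, disturbs any given $J$ with probability at most $rQ/N$. There are at most $D$ sets $J$. So the runs with $\Gamma$ and $\Gamma+\xi^0$ differ with probability at most $rDQ/N$.

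*Accuracy.* Remove the conditioning. Consider the run with $\Gamma$, and suppose the test point is not in the sample. Its labels are then uniform on $K$ strings and independent of all that the learner sees. The learner's average accuracy on the random instance is therefore at most
$$\beta=\frac1K+\frac m{2^d}+\frac{rDQ}N.$$

The accuracy of $\xi^0$ is an average of $2^d$ independent indicators of mean $\alpha$. It is at least $\alpha-\varepsilon/2$ with probability at least $1-\exp(-\varepsilon^22^{d-1})$. We may assume $\beta\le1$, since otherwise the bound on the learner is automatic. For large $d$, some realization then has $\mathrm{acc}^*\ge\alpha-\varepsilon/2$ and learner accuracy at most $\beta+\varepsilon/2$.

*Faithfulness.* Fix this realization. Its distribution factorizes over $\mathcal G_d$. By Meek's theorem, it is a limit of positive distributions faithful to $\mathcal G_d$. With the classes and the oracle fixed, both $\mathrm{acc}^*$ and the learner's accuracy are continuous in $p$. A sufficiently close faithful distribution proves the theorem. ∎

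**Proof of Corollary 4.** Two distinct strings differ in some block, so $\mu_i(y^i)+\mu_k(y^k)\le1$ for $i\ne k$. Hence $\alpha\le1/2$ when $K\ge2$, and the maximum $\rho$ exists by compactness. Taking every $\mu_i$ uniform on the $K$ strings shows that $\rho\ge1$.

The function $\ell(t)=1-\rho(1-t)$ satisfies the hypothesis of Theorem 2, the case $K=1$ being automatic. This gives the upper bound.

For the lower bound, apply Theorem 3 to a maximizing family, with $N=2^d$ and $d$ large. On the resulting instance, a polynomial learner has loss at least $1-1/K-2\varepsilon$, while $\mathrm{loss}^*\le1-\alpha+\varepsilon$. Let $\varepsilon$ tend to zero. ∎

**Proof of Theorem 5.** For part 1, put $\psi(t)=\ell(t)_+^{1/L}$. This function is nondecreasing, and it is concave on $[\theta,\infty)$.

Let $u_j$ be a probability vector on $\mathcal Y_j$, and suppose that $c$ of its entries exceed $\theta$. If $c\ge1$, Jensen's inequality on those entries gives
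$$\sum_{v}\psi(u_j(v))\le c\,\psi(1/c)\le1.\tag{3}$$
If $c=0$, the sum is zero.

Now let $u_1,\dots,u_L$ be the common marginals of a matching family. Since $\mu_i(y^i)\le\min_ju_j(y^i_j)$,
$$K\ell(\alpha)=\sum_i\ell(\mu_i(y^i))\le\sum_i\prod_j\psi(u_j(y^i_j))\le\prod_j\sum_v\psi(u_j(v))\le1.$$

For part 2, identify $c$ values of each block with $\mathbb Z_c$. For each $y\in\mathbb Z_c^L$, let $\mu_y$ be uniform on the $c$ strings $y+(s,\dots,s)$ with $s\in\mathbb Z_c$. All one-block marginals are uniform, and $\mu_y(y)=1/c$.

Taking $c=2$ gives $\rho_1\ge2-2^{1-L}$. Conversely, $\ell(t)=1-(2-2^{1-L})(1-t)$ agrees with $t^L$ at $1/2$ and at $1$. By convexity, $\ell(t)\le t^L$ on $[0,1/2]$. So part 1 applies. ∎

*Remark.* For $r=1$, CLP need not enumerate $\mathcal Y$. The largest $\mu(y)$ compatible with given marginals is the smallest marginal probability of any $y_j$. So (1) reduces to a convex quadratic program over the marginals.

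Moreover, $A(u,y)\le\min_ju_j(y_j)+1/(4\lambda)$, and $a/(4\lambda)\le\varepsilon$. Under the hypothesis of part 1, (3) lets us predict the blocks independently, choosing $v$ in block $j$ with probability at least $\psi(u_j(v))$, where $u=f(x)$. This predicts $y$ with probability at least $\ell(A(u,y))-\varepsilon$, which is all that the proof of Theorem 2 requires. The prediction for block $j$ then reads only the features used by $H_j$.

**Lemma 9.** *For each $r\ge1$, there is a random pair $(b,t)\in\{0,1\}\times[0,1]$ such that $\Pr[(b,t)=(1,0)]\ge1/(r+1)^2$ and $\mathbb E[(b-t)P(t)]=0$ for every polynomial $P$ of degree less than $r$.*

*Proof.* Let $k=r+1$. For $0\le l<k$, put $t_l=\sin^2(l\pi/2k)$. Let $b_l=1$ for even $l$ and $b_l=0$ for odd $l$. Draw $(b_l,t_l)$ with probability proportional to $w_l$, where
$$w_0=\tfrac12,\qquad w_l=1\ \ (l>0\text{ even}),\qquad w_l=\cot^2(l\pi/2k)\ \ (l\text{ odd}).$$
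For $l\ge1$, we have $w_l(b_l-t_l)=(-1)^l(1-t_l)$.

Substitute $t=(1-\cos\omega)/2$ in $(1-t)P(t)$. The result is an even trigonometric polynomial $F(\omega)$ of degree less than $k$, with $F(\pi)=0$. Summing a geometric series for each frequency gives $\sum_{l=0}^{2k-1}(-1)^lF(l\pi/k)=0$. Pairing $l$ with $2k-l$, we obtain
$$0=\tfrac12F(0)+\sum_{l=1}^{k-1}(-1)^lF(l\pi/k)=\sum_{l=0}^{k-1}w_l(b_l-t_l)P(t_l).$$

It remains to compute the total weight. Apply the classical identity $\sum_{j=0}^{k-1}\csc^2(x+j\pi/k)=k^2\csc^2(kx)$ at $x=\pi/2k$. By symmetry, the sum of $\csc^2(l\pi/2k)$ over odd $l<k$ is $\lfloor k^2/2\rfloor$. Since $\cot^2=\csc^2-1$,
$$\sum_lw_l=\frac12+\Big\lfloor\frac{k-1}2\Big\rfloor+\Big\lfloor\frac{k^2}2\Big\rfloor-\Big\lfloor\frac k2\Big\rfloor\le\frac{k^2}2 .$$
So $l=0$ has probability at least $1/k^2$. ∎

A *procedure of degree $k$* is a finite family of nonnegative functions $P_o$ on $\mathcal Y$, each of degree at most $k$, that sum to one. We read $P_o(z)$ as the probability of outcome $o$ on input $z$.

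Reading one block is a procedure of degree 1. Procedures may be run in sequence, each chosen according to the earlier outcomes. Probabilities multiply along a branch, so the resulting degree is at most the largest sum of degrees along a branch.

In particular, degree $K-1$ suffices to identify an input among $K$ known strings without error: repeatedly read a block on which the remaining candidates disagree.

**Lemma 10.** *Let $s\in\mathcal Y$ and $k,M\ge1$, and let $U\subseteq[L]$ have at most $M$ elements. There is a procedure of degree $k$ that returns either a block $j\in U$ with $z_j\ne s_j$, or "none". If $z_U\ne s_U$, it returns "none" with probability at most $\cosh^{-2}(k/\sqrt M)$.*

*Proof.* If $|U|\le1$, read $z_U$. Otherwise put
$$b_j=\mathbf 1[z_j\ne s_j],\qquad t=\frac1{|U|}\sum_{j\in U}b_j,\qquad\gamma=\Big(1-\frac1{|U|}\Big)^{-1/2}.$$
Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$. Its square is even, so
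$$F(t)=\frac{C_k(\gamma\sqrt{1-t})^2}{C_k(\gamma)^2}$$
is a polynomial of degree $k$ in $t$. It satisfies $F(0)=1$, and $0\le F\le1$ on $[0,1]$. Hence $(1-F(t))/t$ is a polynomial of degree $k-1$ that is nonnegative on $[0,1]$. Take
$$P_{\rm none}=F(t),\qquad P_j=\frac{b_j}{|U|}\cdot\frac{1-F(t)}t\quad(j\in U).$$
These functions form a procedure of degree $k$.

If $z_U\ne s_U$, then $\gamma\sqrt{1-t}\le1$, so $F(t)\le C_k(\gamma)^{-2}$. Finally,
$$C_k(\gamma)=\cosh\big(k\,\mathrm{artanh}(|U|^{-1/2})\big)\ge\cosh(k/\sqrt M).\qquad∎$$

**Proof of Theorem 6.** *Part 1.* Name two values of each block 0 and 1, and let $y^i$ be the $i$th unit vector. To sample from $\mu_i$, draw $(b,t)$ as in Lemma 9, set block $i$ to $b$, and make the other blocks independent Bernoulli$(t)$ variables. Then $\mu_i(y^i)\ge1/(r+1)^2$.

Let $1\le|I|\le r$. The probability that all blocks of $I$ equal 1 is $\mathbb E[t^{|I|}]$ if $i\notin I$, and $\mathbb E[b\,t^{|I|-1}]$ if $i\in I$. These are equal by Lemma 9. Such probabilities determine $\phi(\mu_i)$ by inclusion–exclusion, so the family is matching.

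*Part 2.* We may assume that $r$ is large, since $\theta_r=1$ is always valid. All asymptotic terms below depend only on $r$.

Suppose a procedure of degree $r$ returns $y^i$ on input $y^i$ with probability at least $\sigma$, for every $i$. Then
$$\sigma K\alpha\le\sum_i\mathbb E_{\mu_i}P_{y^i}=\sum_i\mathbb E_{\mu_1}P_{y^i}\le1.\tag{4}$$
For $K\le r+1$, identification without error gives $K\alpha\le1$.

Put $G=\lceil r^{3/4}\rceil$ and $W=\lceil r^{9/4}\rceil$, and suppose next that $r+1<K\le2W$. We use the following procedure, starting from the candidate set $E=\{y^1,\dots,y^K\}$.

1. Let $s$ take, in each block, a value that is most frequent in $E$. Start with $U=\emptyset$. While there is a block $j$ such that at least $G$ members of $E$ agree with $s$ on $U$ and differ from $s$ at $j$, add $j$ to $U$.

   Apply Lemma 10 to $s$ and $U$ with degree $\lceil4r^{3/4}\ln r\rceil$. If it returns $j$, read $z_j$, keep only the candidates with that value, and repeat this step. Give up if none remain. If it returns "none", let $E_0$ be the set of candidates that agree with $s$ on $U$, and go to step 2.

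2. For each member of $E_0\setminus\{s\}$, choose one block where it differs from $s$. Apply Lemma 10 to these at most $K$ blocks, with a degree $k$ chosen below. If it returns "none", output $s$.

3. If step 2 returns $j$, consider the members of $E_0$ that differ from $s$ at $j$. There are fewer than $G$ of them, by the stopping rule for $U$. Identify the input among them by reading at most $G$ blocks.

In step 1, each block added to $U$ accounts for at least $G$ new strings. So $|U|\le K/G\le4r^{3/2}$, and each search wrongly returns "none" with probability at most $\cosh^{-2}(2\ln r)\le4r^{-4}$.

When a search returns $j$, we have $z_j\ne s_j$, so at most half of the candidates survive. Step 1 therefore makes at most $1+\log_2K=O(\log r)$ searches. The probability that any of them errs is at most $r^{-2}$.

Steps 1 and 3 together have degree $O(r^{3/4}\log^2r)$. We can thus take $k=(1-o(1))r$ and keep the total degree at most $r$.

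Suppose the input is some $y^i$ and step 1 makes no error. Then $y^i\in E_0$. If $y^i=s$, the output is correct. Otherwise step 2 finds a disagreement with probability at least $\tanh^2(k/\sqrt K)$, and step 3 is then correct. By (4) and the inequality $\coth^2x=1+\sinh^{-2}x\le1+x^{-2}$,
$$K\alpha\le\frac{1+K/k^2}{1-r^{-2}}\le1+(1+o(1))\frac{K-1}{r^2}.\tag{5}$$
The last step uses $K>r$.

Finally, suppose $K>2W$. Split the family into subfamilies with sizes between $W$ and $2W$. Since $W/r^2\to\infty$, (5) shows that a subfamily of size $K'$ contributes at most $(1+o(1))K'/r^2$ to $K\alpha$. Summing these contributions proves part 2.

*The ratios.* Part 1 and Corollary 4 give the lower bound on $\rho_r$. Part 2 can be rewritten as $1-\alpha\ge(1-1/K)(1-\theta_r)$. For large $r$, Corollary 4 then gives $\rho_r\le1/(1-\theta_r)$. Letting $L\to\infty$ in the lower bound determines the supremum. ∎

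## References

Ahmadi, S., Blum, A., Montasser, O., & Stangl, K. (2024). Agnostic multi-robust learning using ERM. In *AISTATS*.

Bogdanov, A., Ishai, Y., Viola, E., & Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*.

Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2012). On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, 5–45.

Feige, U., Mansour, Y., & Schapire, R. (2015). Learning and inference in the presence of corrupted inputs. In *COLT*.

Frank, M., & Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25.

Gasse, M., & Aussem, A. (2016). Identifying the irreducible disjoint factors of a multivariate probability distribution. In *PGM*, PMLR 52, 183–194.

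Gasse, M., Aussem, A., & Elghazel, H. (2014). A hybrid algorithm for Bayesian network structure learning with application to multi-label learning. *Expert Systems with Applications*, 41. arXiv:1506.05692.

Gasse, M., Aussem, A., & Elghazel, H. (2015). On the optimality of multi-label classification under subset zero-one loss for distributions satisfying the composition property. In *ICML*.

Hanneke, S., Moran, S., & Waknine, T. (2024). Open problem: Direct sums in learning theory. In *COLT*.

Hazan, E., & Koren, T. (2016). The computational power of optimization in online learning. In *STOC*.

Kothari, R. (2014). An optimal quantum algorithm for the oracle identification problem. In *STACS*.

Linial, N., & Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica*, 10.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2.

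Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. In *UAI*.

More, M., Das, A., & Gupta, D. (2026). A rate separation for agnostic direct sums. arXiv:2608.06951.

Tsoumakas, G., & Vlahavas, I. (2007). Random k-labelsets: An ensemble method for multilabel classification. In *ECML*, 406–417.

Yoder, T. J., Low, G. H., & Chuang, I. L. (2014). Fixed-point quantum search with an optimal number of queries. *Physical Review Letters*, 113.
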